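\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\renewcommand{\i}{{\mathrm{i}}}
\renewcommand{\d}{{\mathrm{d}}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A mod-Gaussian three-series theorem]{The Barnes G-function limit theorem under finite variance, and a mod-Gaussian three-series theorem for polynomially small summands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nikeghbali and Yor obtained the Barnes G-function from a renormalized limit theorem for sums of independent sample means, and extended this theorem to generalized gamma convolutions. Jacod, Kowalski and Nikeghbali named the phenomenon mod-Gaussian convergence and proved it for laws with a third moment. We show that it holds for these sums if and only if the variance is finite, and that the original normalization is valid if and only if $\E[Y^2\log^+|Y|]<\infty$. More generally, we prove a necessary and sufficient three-series criterion for mod-Gaussian convergence. It applies to independent summands with $\sum_k(\E[|X_k|\wedge1])^p<\infty$ for some $p$, and to all weighted series of non-Gaussian i.i.d.\ variables. For triangular arrays whose row sums of $(\E[|X_{N,k}|\wedge1])^p$ tend to zero, we give a criterion of Gnedenko--Kolmogorov type and classify the limits by a L\'evy--Khintchine formula of higher order. The polynomial scale is sharp: under any bound on the summands that is not $p$-summable for any $p$, every continuous Hermitian function equal to $1$ at the origin is a limit.
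\end{abstract}
\maketitle

\section{Introduction, motivation and main results}

Write $\gamma$ for Euler's constant. The G-function of Barnes \cite{barnes} is the canonical product
\begin{equation}\label{barnes}
G(1+z)=(2\pi)^{z/2}e^{-((1+\gamma)z^2+z)/2}\prod_{n=1}^\infty\Big(1+\frac zn\Big)^ne^{-z+z^2/(2n)}.
\end{equation}
Keating and Snaith \cite{KS} found it in the moments of the characteristic polynomial of a random unitary matrix. This led Nikeghbali and Yor \cite{NY} to read \eqref{barnes} as a limit theorem for independent variables. Given a real random variable $Y$ and independent copies $y_i^{(n)}$ of it, put
\begin{equation}\label{sums}
T_N=\sum_{n=1}^N\frac{y_1^{(n)}+\dots+y_n^{(n)}}{n},\qquad S_N=T_N-N\,\E[Y],
\end{equation}
the second sum being defined when $Y$ is integrable.

\begin{prop}[Nikeghbali--Yor {\cite[Theorems 1.2 and 1.5]{NY}}]\label{NYthm}
Let $Y$ be a generalized gamma convolution (GGC) with finite variance $\sigma^2$. For $\lambda>0$, the limit
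\begin{equation}\label{NYlimit}
\mathcal H(\lambda)=\lim_{N\to\infty}N^{-\sigma^2\lambda^2/2}\,\E\big[e^{-\lambda S_N}\big]
\end{equation}
exists. For a standard exponential variable it equals $(2\pi/e)^{\lambda/2}e^{-\lambda^2/2}/G(1+\lambda)$.
\end{prop}

They also give a formula of L\'evy--Khintchine type for $\mathcal H$. We shall see in Section \ref{secGGC} that one constant in it must be corrected, and that the limit can be $0$.

Jacod, Kowalski and Nikeghbali \cite{JKN} turned \eqref{NYlimit} into a general notion. For real random variables $Z_N$ and parameters $m_N\in\R$, $v_N\ge0$, set
\begin{equation}\label{PhiN}
\Phi_N(z)=e^{-m_Nz-v_Nz^2/2}\,\E\big[e^{zZ_N}\big].
\end{equation}
We say that $(Z_N)$ \emph{converges mod-Gaussian} if, for some choice of the parameters, $\Phi_N(\i u)$ converges locally uniformly in $u\in\R$ to a \emph{limiting function} $\Phi(\i u)$. (This is called strong convergence in \cite{JKN}.)

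The earlier results closest to ours are the following. By \cite[Theorem 3.1]{JKN}, $(S_N)$ converges mod-Gaussian if $\E|Y|^3<\infty$. That theorem allows the law of $y^{(n)}_1$ to depend on $n$, provided that it has mean $0$, variance $1$ and $\sum_nn^{-2}\E|y_1^{(n)}|^3<\infty$. When the $Z_N$ are infinitely divisible, \cite[Theorem 3.10]{JKN} gives a criterion in terms of their L\'evy measures. Kowalski, Najnudel and Nikeghbali \cite{KNN} proved that the limiting functions of arbitrary sequences $(Z_N)$ form the class
\[
\mathcal S=\big\{F:\R\to\mathbb C\text{ continuous},\ F(0)=1,\ F(-u)=\overline{F(u)}\big\}.
\]
Further sufficient conditions for sums of independent variables appear in \cite{KNN,FMN}. For the random matrix side of \cite{NY}, which we do not pursue, see \cite{DHR,CMNN}.

We know of no necessary and sufficient condition for sums of independent variables outside the infinitely divisible case. This paper has two goals:
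\begin{itemize}
\item to find the exact range of validity of Proposition \ref{NYthm}, first for the sums \eqref{sums} and then for much more general sums;
\item to determine when the limit must have, like $1/G(1+z)$, a canonical product or a representation of L\'evy--Khintchine type.
\end{itemize}

Our first theorem settles the case of the sums \eqref{sums}.

\begin{thm}\label{means}
Let $Y$ be any real random variable.
\begin{enumerate}
\item $(T_N)$ converges mod-Gaussian if and only if $\E[Y^2]<\infty$.
\item Suppose that $Y$ has finite variance $\sigma^2$. Put $\bar Y=Y-\E[Y]$, $\sigma_n^2=\E[\bar Y^2;|\bar Y|\le n]$ and $V_N=\sum_{n\le N}\sigma_n^2/n$. Then, uniformly on compact subsets of $\mathcal D=\{z:\E[e^{Y\Re z}]<\infty\}$,
\begin{equation}\label{meanslimit}
\lim_{N\to\infty}e^{-V_Nz^2/2}\,\E\big[e^{zS_N}\big]=\prod_{n=1}^\infty\big(\E[e^{z\bar Y/n}]\big)^ne^{-\sigma_n^2z^2/(2n)}.
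\end{equation}
The limit is positive at the real points of $\mathcal D$.
\item If $\E[Y^2\log^+|Y|]<\infty$, then in the same sense
\begin{equation}\label{loglimit}
\lim_{N\to\infty}N^{-\sigma^2z^2/2}\,\E\big[e^{zS_N}\big]=e^{\gamma\sigma^2z^2/2}\prod_{n=1}^\infty\big(\E[e^{z\bar Y/n}]\big)^ne^{-\sigma^2z^2/(2n)},
\end{equation}
and the limit is again positive at real points. If $\sigma^2<\infty$ but $\E[Y^2\log^+|Y|]=\infty$, the sequence on the left tends to $0$ for every real $z\ne0$ in $\mathcal D$, and to $\infty$ in modulus for every small imaginary $z\ne0$.
\item Suppose that $Y\ge0$ and take $Z_N=T_N$. If, for some parameters and some $\lambda>0$, $\Phi_N$ has finite nonzero limits at the three points $-\lambda,-2\lambda,-3\lambda$, then $\E[Y^2]<\infty$.
\end{enumerate}
\end{thm}

Behind this result lies an analogue of Kolmogorov's three-series theorem. Let $h(x)=\max(-1,\min(x,1))$, and let $\kappa_j$ denote the $j$th cumulant. For a real random variable $X$ and an integer $p\ge3$, put
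\begin{gather*}
\delta(X)=\E|h(X)|,\qquad w_p(X)=\E|h(X)|^p,\\
c_j(X)=\kappa_j(h(X)),\qquad K_X(z)=\sum_{j=1}^{p-1}c_j(X)\frac{z^j}{j!}.
\end{gather*}

\begin{thm}\label{three}
Let $(X_k)$ be independent, let $k_1<k_2<\cdots$ be positive integers, and let $Z_N=\sum_{k\le k_N}X_k$. Let $p\ge4$ be an even integer such that
\begin{equation}\label{small}
\sum_k\delta(X_k)^p<\infty.
\end{equation}
Then the following are equivalent:
\begin{enumerate}
\item[(i)] $(Z_N)$ converges mod-Gaussian;
\item[(ii)] for some parameters, $\Phi_N(\i u)$ has a finite nonzero limit for each $u$ in a neighbourhood of $0$;
\item[(iii)] the two series
\[
\sum_k\PP(|X_k|>1),\qquad \sum_k\E\big[X_k^p;|X_k|\le1\big]
\]
converge, and $C_j=\lim_N\sum_{k\le k_N}c_j(X_k)$ exists in $\R$ for $3\le j<p$.
\end{enumerate}
In that case one may take $m_N=\sum_{k\le k_N}c_1(X_k)$ and $v_N=\sum_{k\le k_N}c_2(X_k)$, and the limit is the canonical product
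\begin{equation}\label{product}
\Phi(z)=\exp\Big(\sum_{j=3}^{p-1}C_j\frac{z^j}{j!}\Big)\prod_{k=1}^\infty\E\big[e^{zX_k}\big]e^{-K_{X_k}(z)}.
\end{equation}
Moreover, let $s\in\R$. If $\sum_k\E[e^{sX_k};|X_k|>1]<\infty$, then $\Phi_N\to\Phi$ locally uniformly on the closed strip between $\Re z=0$ and $\Re z=s$, and $\Phi$ vanishes there only where one of its factors does. Otherwise $\Phi_N(s)\to+\infty$.
\end{thm}

Condition \eqref{small} holds for large $p$ as soon as $\delta(X_k)=O(k^{-\varepsilon})$ for some $\varepsilon>0$. It requires no moments, and one may subtract arbitrary constants from the $X_k$ before applying the theorem. By Jensen's inequality it follows from (iii), so it matters only for the necessity of (iii). For weighted sums of i.i.d.\ variables it can be dropped. Below, constants count as Gaussian; for Gaussian $Y$ every weighted sum trivially converges mod-Gaussian.

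\begin{thm}\label{weights}
Let $Y$ be non-Gaussian. There is an even $p\ge4$ such that either $\E[Y^p]=\infty$, or $\E[Y^p]<\infty$ and $\kappa_p(Y)\ne0$; fix any such $p$. Let $(y_k)$ be independent copies of $Y$ and let $(a_k)$ be any real sequence. Then $\sum_{k\le N}a_ky_k$ converges mod-Gaussian if and only if condition \textup{(iii)} of Theorem \ref{three} holds with $X_k=a_ky_k$ and $k_N=N$.
\end{thm}

We turn to triangular arrays, for which the classical counterpart is the theory of Gnedenko and Kolmogorov \cite{GK}. Set
\[
e_p(z,x)=e^{zx}-\sum_{j=0}^{p-1}\frac{(zh(x))^j}{j!}.
\]

\begin{thm}\label{arrays}
Let $Z_N=\sum_{k\le k_N}X_{N,k}$, with independent summands in each row. Let $p\ge4$ be an even integer such that
\begin{equation}\label{smallarray}
\sum_k\delta(X_{N,k})^p\longrightarrow0.
\end{equation}
\begin{enumerate}
\item $(Z_N)$ converges mod-Gaussian if and only if the measures
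\[
\eta_N(\d x)=h(x)^p\sum_k\PP(X_{N,k}\in\d x)
\]
converge weakly to a finite measure $\eta$ on $\R$, and $\sum_kc_j(X_{N,k})$ has a finite limit $C_j$ for $3\le j<p$. The limiting function is then
\begin{equation}\label{LK}
\Phi(\i u)=\exp\Big\{\sum_{j=1}^{p-1}C_j\frac{(\i u)^j}{j!}+\int_\R\frac{e_p(\i u,x)}{h(x)^p}\,\eta(\d x)\Big\}.
\end{equation}
Here the integrand equals $(\i u)^p/p!$ at $x=0$, and the real numbers $C_1,C_2$ depend on the parameters.
\item The function \eqref{LK} determines $C_1,\dots,C_{p-1}$ and $\eta$. Every choice of real numbers $C_j$ and of a finite measure $\eta\ge0$ arises from an array satisfying \eqref{smallarray}.
\end{enumerate}
\end{thm}

The formula of \cite[Theorem 3.10]{JKN} is the case $p=4$, $\eta(\{0\})=0$ of \eqref{LK}. In the classical theory it is enough that the summands tend uniformly to zero in probability. Our last theorem shows that here the structure is lost as soon as one leaves the polynomial scale.

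\begin{thm}\label{sharp}
Let $0<r_k\le1$, and consider the partial sums $Z_N=\sum_{k\le N}X_k$ of independent variables with $|X_k|\le r_k$.
\begin{enumerate}
\item If $\sum_kr_k^p<\infty$ for some $p>0$, every limiting function of such a sequence extends to an entire function.
\item If $\sum_kr_k^p=\infty$ for all $p>0$, every $F\in\mathcal S$ is the limiting function of such a sequence. Moreover, some such sequence converges mod-Gaussian although condition \textup{(iii)} of Theorem \ref{three} fails for every even $p\ge4$.
\end{enumerate}
\end{thm}

Several ingredients have a history. Removing the Gaussian factor by an operator that annihilates polynomials is the method of \cite[Theorem 3.10]{JKN}, and central differences are a standard tool for characteristic functions \cite{lukacs}. Exponents like the one in \eqref{LK} occur in the theory of conditionally positive definite functions \cite{GV}, and in the work of Smorodina and Faddeev on signed stable measures \cite{SF}. Truncated variances, the moment $\E[Y^2\log^+|Y|]$, and truncated third and fourth moments are familiar from rates of convergence in the central limit theorem \cite{FKK,heyde,hall}. The polynomial approximation in the proof of Theorem \ref{sharp} follows an idea of \cite[Remark 2.5]{KNN}.

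The classical passage to accompanying infinitely divisible laws is not available in our setting (Remark \ref{accomp}). We replace it by an expansion, Lemma \ref{key}, whose error can be absorbed by the very sum that has to be bounded. The proofs are arranged in two sections:
\begin{itemize}
\item Section 2 establishes this expansion and deduces Theorems \ref{three}--\ref{sharp};
\item Section 3 returns to the sums \eqref{sums}, proves Theorem \ref{means} and specializes it to GGC variables.
\end{itemize}

\section{Proofs of Theorems \ref{three}--\ref{sharp} and an expansion in truncated cumulants}

\subsection{An expansion in truncated cumulants}
Let $p\ge3$ be an integer and put $R_X(z)=\E[e_p(z,X)]$. We shall often use the inequalities
\begin{equation}\label{basic}
\delta(X)^p\le w_p(X)\le\delta(X),\qquad \PP(|X|>1)\le w_p(X).
\end{equation}
Treating $|x|\le1$ and $|x|>1$ separately, we also find
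\begin{equation}\label{ebound}
|e_p(z,x)|\le e^{|z|}|h(x)|^p+e^{x\Re z}\mathbf 1_{|x|>1}.
\end{equation}

\begin{lem}\label{key}
Let $p\ge3$, $A\ge1$ and $\theta=1/(p(p-1))$. There are $\varepsilon_0>0$ and $C$, depending only on $p$ and $A$, with the following property. Let $|z|\le A$, and suppose that $w=w_p(X)$ and $b=\E[e^{X\Re z};|X|>1]$ are at most $\varepsilon_0$. Then $|\E[e^{zX}]-1|\le1/2$ and, for the principal logarithm,
\begin{equation}\label{rough}
\big|\log\E[e^{zX}]-K_X(z)\big|\le C(w+b).
\end{equation}
If $X\Re z\le0$ almost surely (so that $b\le w$ automatically), then also
\begin{equation}\label{fine}
\big|\log\E[e^{zX}]-K_X(z)-R_X(z)\big|\le C\,\delta(X)^{p\theta}w^{1-\theta}.
\end{equation}
\end{lem}

\begin{proof}
We may assume $w>0$. Put $\rho=\|h(X)\|_{p-1}\le w^{1/p}$ and
\[
M(\zeta)=\sum_{j=1}^{p-1}\E[h(X)^j]\frac{\zeta^j}{j!},\qquad\text{so that}\qquad |M(\zeta)|\le e^{\rho|\zeta|}-1.
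\]
With $R=R_X(z)$ we have $\E[e^{zX}]=1+M(z)+R$, and $|R|\le e^Aw+b$ by \eqref{ebound}. Choose $\varepsilon_0$ so small that $\rho\le1/(8A)$ and $|R|\le1/4$. Then $|M(z)|\le2A\rho\le1/4$, which gives the first assertion.

On the disc $|\zeta|\le1/(4\rho)$ we have $|M|<1/2$, so $\log(1+M)$ is analytic and bounded by $1$ there. Since $1+M(\zeta)$ and $\E[e^{\zeta h(X)}]$ agree up to order $p-1$, the Taylor polynomial of degree $p-1$ of $\log(1+M)$ is $K_X$. Cauchy's estimates give
\[
|\log(1+M(z))-K_X(z)|\le\sum_{j\ge p}(4A\rho)^j\le2(4A\rho)^p.
\]
Furthermore,
\[
\log(1+M(z)+R)-\log(1+M(z))-R=-R\int_0^1\frac{M(z)+tR}{1+M(z)+tR}\,\d t.
\]
Together these yield
\begin{equation}\label{inter}
\big|\log\E[e^{zX}]-K_X(z)-R\big|\le C\big(\rho^p+|R|(\rho+|R|)\big),
\end{equation}
and \eqref{rough} follows.

If $b\le w$, the right side of \eqref{inter} is $O(\rho^p+w^{1+1/p})$. Write $\delta=\delta(X)$. Interpolating the $L^{p-1}$ norm between $L^1$ and $L^p$, and then using $\delta^p\le w$, we get
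\[
\rho^p\le w\,(\delta^p/w)^{1/(p-1)^2}\le w\,(\delta^p/w)^\theta.
\]
Since $w\le\delta$, we also have $w^{1+1/p}=w^{p\theta}w^{1-\theta}\le\delta^{p\theta}w^{1-\theta}$. This proves \eqref{fine}.
\end{proof}

\subsection{An a priori bound}
In this subsection $p\ge4$ is even. Consider the central difference
\[
D_tf(u)=\sum_{|j|\le p/2}(-1)^j\binom{p}{p/2+j}f(u+jt).
\]
It annihilates polynomials of degree less than $p$, sends $(\i u)^p/p!$ to $t^p$, and sends $e^{\i ux}$ to $(2\sin(tx/2))^pe^{\i ux}$.

For each bounded measurable set $B\subset\R$ of positive measure there is $c_B>0$ such that
\begin{equation}\label{sine}
\int_B\big(2\sin(tx/2)\big)^p\,\d t\ge c_B\,h(x)^p\qquad(x\in\R).
\end{equation}
Indeed, the integral divided by $h(x)^p$ is continuous and positive for $x\ne0$. It tends to $\int_Bt^p\,\d t$ as $x\to0$ and, by the Riemann--Lebesgue lemma, to $\binom p{p/2}|B|$ as $|x|\to\infty$.

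Let $Z_N=\sum_kX_{N,k}$ be finite sums of independent variables, and put
\begin{gather*}
W_N=\sum_kw_p(X_{N,k}),\qquad \Delta_N=\sum_k\delta(X_{N,k})^p,\\
P_N(z)=\sum_kK_{X_{N,k}}(z)-m_Nz-v_Nz^2/2.
\end{gather*}
If all the $w_p(X_{N,k})$ are at most $\varepsilon_0(p,A)$, then \eqref{fine} and H\"older's inequality give, uniformly for $|u|\le A$,
\begin{equation}\label{summed}
\Phi_N(\i u)=\exp\Big\{P_N(\i u)+\sum_kR_{X_{N,k}}(\i u)+O\big(\Delta_N^\theta W_N^{1-\theta}\big)\Big\}.
\end{equation}
With $g_N(u)=\log|\Phi_N(\i u)|$, it follows that, uniformly for $0<t\le2/p$,
\begin{equation}\label{differenced}
D_tg_N(0)=\sum_k\E\big[(2\sin(tX_{N,k}/2))^p\big]+O\big(\Delta_N^\theta W_N^{1-\theta}\big).
\end{equation}

\begin{prop}\label{apriori}
Suppose that all the $w_p(X_{N,k})$ are at most $\varepsilon_0(p,1)$, and that $\Phi_N(\i u)$ has a finite nonzero limit for each $u$ near $0$. Then $W_N\le C(1+\Delta_N)$, with $C$ independent of $N$.
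\end{prop}

\begin{proof}
The measurable function $t\mapsto\sup_N|D_tg_N(0)|$ is finite for all small $t>0$. It is therefore bounded on some set $B\subset(0,2/p)$ of positive measure. Integrating \eqref{differenced} over $B$ and using \eqref{sine}, we obtain
\[
W_N\le C'\big(1+\Delta_N^\theta W_N^{1-\theta}\big).
\]
Hence either $W_N\le2C'$ or $W_N\le(2C')^{1/\theta}\Delta_N$.
\end{proof}

The polynomial part of \eqref{summed} is handled by the next lemma.

\begin{lem}\label{poly}
Let $Q_N$ be real polynomials of degree at most $d$ with $Q_N(0)=0$. If $\exp Q_N(\i u)$ has a finite nonzero limit for each $u$ near $0$, then the coefficients of $Q_N$ converge.
\end{lem}

\begin{proof}
Let $q_N$ be the coefficient of $z^d$. For all small real $t$,
\[
\exp\big(d!\,q_N(\i t)^d\big)=\prod_{j=0}^d\big(\exp Q_N(\i jt)\big)^{(-1)^{d-j}\binom dj}
\]
has a finite nonzero limit. If $d$ is even, $q_N$ therefore converges.

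If $d$ is odd, $e^{\i sq_N}$ converges for all $s$ in an interval around $0$. Were $(q_N)$ unbounded, dominated convergence would show that the limit, which has modulus $1$, has integral zero over every subinterval. This is impossible. So $(q_N)$ is bounded, and any two limit points $q,q'$ satisfy $e^{\i sq}=e^{\i sq'}$ on the interval, whence $q=q'$.

In both cases we remove the term $q_Nz^d$ and conclude by induction on $d$.
\end{proof}

In particular, two limiting functions of the same sequence differ by a factor $e^{\alpha z+\beta z^2}$, as already noted in \cite[Proposition 2.3]{JKN}.

\subsection{Proof of Theorem \ref{three}}
Write $w_k=w_p(X_k)$ and $K_k=K_{X_k}$. The two series displayed in (iii) both converge exactly when $\sum_kw_k<\infty$. For any parameters,
\begin{equation}\label{factor}
\Phi_N(z)=e^{P_N(z)}\prod_{k\le k_N}\E\big[e^{zX_k}\big]e^{-K_k(z)},
\end{equation}
where $P_N(z)=\sum_{k\le k_N}K_k(z)-m_Nz-v_Nz^2/2$.

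\subsubsection{The infinite product}
Assume $\sum_kw_k<\infty$. Fix $s\in\R$ and put $b_k=\E[e^{sX_k};|X_k|>1]$.

Suppose first that $\sum_kb_k<\infty$; this is always so for $s=0$. In the strip between $\Re z=0$ and $\Re z=s$ we have $e^{x\Re z}\le1+e^{sx}$. On the part of the strip where $|z|\le A$, estimate \eqref{rough} thus gives
\[
\big|\log\E[e^{zX_k}]-K_k(z)\big|\le C(w_k+b_k)
\]
for all large $k$. Hence the product in \eqref{factor} converges locally uniformly on the strip, and its limit vanishes only where a factor does.

Suppose next that $\sum_kb_k=\infty$. We have
\[
\E[e^{sX_k}]\ge\E[e^{sh(X_k)}]+b_k-e^{|s|}w_k.
\]
Applying \eqref{rough} to $h(X_k)$ gives $\E[e^{sh(X_k)}]e^{-K_k(s)}=1+O(w_k)$. Also $K_k(s)\to0$, because $w_k\to0$. For large $k$, the $k$th factor at $z=s$ is therefore at least
\[
1+b_k/2-Cw_k\ge(1+b_k/2)(1-Cw_k).
\]
All factors are positive, so the product tends to $+\infty$.

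\subsubsection{The equivalences}
Assume (iii) and choose the parameters as in the statement. Then $P_N(z)\to\sum_{j=3}^{p-1}C_jz^j/j!$. By \eqref{factor} and the preceding paragraphs, this proves (i), formula \eqref{product} and the assertions about $s$.

Condition (i) implies (ii), since the limiting function is continuous and equals $1$ at $0$.

Assume (ii). By \eqref{small} and \eqref{basic}, $w_k\to0$. Discarding finitely many summands preserves (ii), because their characteristic functions do not vanish near $0$. Proposition \ref{apriori} then applies, and \eqref{small} gives $\sum_kw_k<\infty$. Consequently the product in \eqref{factor} has a nonzero limit at $z=\i u$ for small $u$, and so does $e^{P_N(\i u)}$. By Lemma \ref{poly} the coefficients of $P_N$ converge. For $3\le j<p$ the coefficient of $z^j$ is $\sum_{k\le k_N}c_j(X_k)/j!$, and (iii) follows. \qed

\begin{rem}
In the setting of \cite[Theorem 3.1]{JKN}, the law of $y_1^{(n)}$ depends on $n$ and has mean $0$ and variance $1$. Then $\delta(y^{(n)}_1/n)\le1/n$, so \eqref{small} holds with $p=4$. Mod-Gaussian convergence is thus equivalent to the convergence of
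\[
\sum_nn\,w_4\big(y_1^{(n)}/n\big)\qquad\text{and}\qquad\sum_nn\,c_3\big(y_1^{(n)}/n\big).
\]
Both series are dominated by a constant times $\sum_nn^{-2}\E|y_1^{(n)}|^3$, which is assumed finite in \cite{JKN}.
\end{rem}

\subsection{Proof of Theorem \ref{weights}}
For heavy tails, the following lemma takes the place of \eqref{small}.

\begin{lem}\label{heavy}
Let $p\ge3$ and $\E|Y|^p=\infty$.
\begin{enumerate}
\item $\delta(aY)^p=o(w_p(aY))$ as $a\to0$.
\item Suppose that $p$ is even, that $a_k\to0$, and that the variables $X_k=a_ky_k$ satisfy condition \textup{(ii)} of Theorem \ref{three} for some sequence $(k_N)$. Then $\sum_kw_p(X_k)<\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
For $L>0$, H\"older's inequality gives
\[
\delta(aY)\le|a|L+w_p(aY)^{1/p}\,\PP(|Y|>L)^{1-1/p}.
\]
Moreover $|a|^{-p}w_p(aY)=\E[|Y|^p\wedge|a|^{-p}]\to\infty$. Letting $a\to0$ and then $L\to\infty$ proves (1).

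For (2), discard finitely many terms and apply Proposition \ref{apriori} to get $W_N\le C(1+\Delta_N)$. By (1), $\Delta_N\le W_N/(2C)+O(1)$. Hence $(W_N)$ is bounded.
\end{proof}

We now prove the theorem. If no $p$ as in the statement existed, $y_1-y_2$ would have moments of all orders, and its cumulants of order at least $3$ would vanish. It would then be Gaussian. So would $Y$, by Cram\'er's theorem that independent variables with a Gaussian sum are Gaussian \cite{lukacs}. Thus $p$ exists.

Condition (iii) implies \eqref{small}, so it is sufficient by Theorem \ref{three}. Conversely, assume mod-Gaussian convergence. It is enough to prove $\sum_kw_p(a_kY)<\infty$, since then \eqref{small} holds and Theorem \ref{three} gives (iii).

We first show that $a_k\to0$. Put $g(u)=\log|\E[e^{\i uY}]|$. For some $\tau>0$, $\Phi_N(\i u)/\Phi_{N-1}(\i u)\to1$ uniformly on $[-\tau,\tau]$. Hence
\[
g(a_Nu)+(v_N-v_{N-1})u^2/2\longrightarrow0\quad\text{uniformly on }[-\tau,\tau].
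\]
Suppose that $|a_N|\ge a>0$ along a subsequence. Let $t=a\tau$ and $|s|\le1$. Comparing the values at $u=st/a_N$ and $u=t/a_N$, we get $g(st)=s^2g(t)$, with $g(t)$ finite. The characteristic function of $y_1-y_2$ is thus Gaussian near $0$. Then $y_1-y_2$, and hence $Y$, has moments of all orders, and $2\kappa_p(Y)=\kappa_p(y_1-y_2)=0$. This contradicts the choice of $p$.

If $\E[Y^p]=\infty$, Lemma \ref{heavy} now finishes the proof. Otherwise, fix a small $t>0$. Taylor's formula gives
\[
D_t\big[g(a_k\,\cdot)\big](0)=\big(\kappa_p(Y)+o(1)\big)(a_kt)^p\qquad(k\to\infty).
\]
The sum of the left side over $k\le N$ is $D_tg_N(0)$, which converges. Since $\kappa_p(Y)\ne0$ and $p$ is even, $\sum_ka_k^p<\infty$. Therefore $\sum_kw_p(a_kY)\le\E[Y^p]\sum_ka_k^p<\infty$. \qed

\medskip
For power weights the criterion becomes explicit.

\begin{cor}\label{MZ}
Let $\alpha>2$ be a non-integer. Then $\sum_{k\le N}k^{-1/\alpha}y_k$ converges mod-Gaussian if and only if $\E|Y|^\alpha<\infty$ and $\kappa_j(Y)=0$ for $3\le j<\alpha$.
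\end{cor}

\begin{proof}
We may assume that $Y$ is non-Gaussian. By Theorem \ref{weights}, convergence forces $\sum_k\PP(|Y|>k^{1/\alpha})<\infty$, that is, $\E|Y|^\alpha<\infty$. Assume this moment finite, and put $a_k=k^{-1/\alpha}$. Comparison with integrals gives
\[
\sum_k\E\big[|a_kY|^j;|a_kY|>1\big]<\infty\quad(j<\alpha),\qquad \sum_kw_j(a_kY)<\infty\quad(j>\alpha).
\]
Cumulants are polynomials in the moments. So $c_j(a_kY)-a_k^j\kappa_j(Y)$ is summable for $j<\alpha$, whereas $\sum_ka_k^j=\infty$. For $j>\alpha$, $c_j(a_kY)=O(w_j(a_kY))$ is summable. Apply Theorem \ref{three} with an even $p>\alpha$.
\end{proof}

\begin{rem}\label{accomp}
Take $\alpha>4$ and a nonzero $Y$ satisfying the conditions of the corollary; Lemma \ref{block} below provides bounded examples. Then $\sum_kw_4(a_kY)=\infty$. Replace each summand by the compound Poisson variable whose L\'evy measure is its law. For the new sums, $D_tg_N(0)$ with $p=4$ equals $\sum_{k\le N}\E[(2\sin(ta_kY/2))^4]$. By \eqref{sine}, these sums do not converge mod-Gaussian, although the original ones do.
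\end{rem}

\subsection{Proof of Theorem \ref{arrays}}
Put $f_u(x)=e_p(\i u,x)/h(x)^p$ and $f_u(0)=(\i u)^p/p!$. This function is jointly continuous, and by \eqref{ebound} it is bounded on $[-A,A]\times\R$ for each $A$. Note that
\[
\sum_kR_{X_{N,k}}(\i u)=\int f_u\,\d\eta_N,\qquad W_N=\eta_N(\R).
\]
Since $\max_kw_p(X_{N,k})\le\Delta_N^{1/p}\to0$, formulas \eqref{summed} and \eqref{differenced} hold for large $N$. When $(W_N)$ is bounded, \eqref{summed} becomes
\begin{equation}\label{approx}
\Phi_N(\i u)=\exp\Big\{P_N(\i u)+\int f_u\,\d\eta_N+o(1)\Big\},
\end{equation}
locally uniformly in $u$.

\subsubsection{Sufficiency and uniqueness}
If $\eta_N\to\eta$ weakly, the sequence $(\eta_N)$ is bounded and tight, so $\int f_u\,\d\eta_N\to\int f_u\,\d\eta$ locally uniformly. Take $m_N=\sum_kc_1(X_{N,k})$ and $v_N=\sum_kc_2(X_{N,k})$. Then \eqref{approx} gives mod-Gaussian convergence to \eqref{LK}, with $C_1=C_2=0$.

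The exponent $\Psi(u)$ in \eqref{LK} is continuous and vanishes at $0$, so it is determined by $\Phi$. We have
\[
D_t\Psi(u)=\int e^{\i ux}\,\frac{(2\sin(tx/2))^p}{h(x)^p}\,\eta(\d x),
\]
where the fraction equals $t^p$ at $x=0$. The sum of the fractions for $t=1$ and $t=\sqrt2$ is bounded and everywhere positive. By uniqueness of Fourier transforms, $\Psi$ determines $\eta$, and then also the $C_j$.

\subsubsection{Necessity}
Assume mod-Gaussian convergence. By Proposition \ref{apriori}, $(W_N)$ is bounded. For small $\tau>0$, average \eqref{differenced} over $0<t<\tau$. By \eqref{sine} with $B=[0,1]$, applied at the point $\tau x$, we get
\[
c_B\limsup_{N\to\infty}\eta_N\big(\{|x|\ge1/\tau\}\big)\le\frac1\tau\int_0^\tau D_tg(0)\,\d t,
\]
where $g(u)=\log|\Phi(\i u)|$. The right side tends to $0$ with $\tau$, so $(\eta_N)$ is tight.

Every subsequence thus has a further subsequence along which $\eta_N$ converges weakly. Along it, $e^{P_N(\i u)}$ has a nonzero limit for small $u$, by \eqref{approx}. The coefficients of $P_N$ then converge by Lemma \ref{poly}, and \eqref{approx} shows that $\Phi$ has the form \eqref{LK}. By uniqueness, the limits of $\eta_N$ and $P_N$ do not depend on the subsequence. This proves (1).

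\subsubsection{Every function of the form \eqref{LK} occurs}
We use small variables with prescribed cumulants.

\begin{lem}\label{block}
Let $d\ge3$ and $\beta_1,\dots,\beta_d\in\R$. There are $L\ge1$ and $\tau>0$ such that, whenever $0<a\le1$ and $0\le t\le\tau a^d$, some random variable $X$ satisfies
\[
|X|\le La,\qquad\kappa_j(X)=a^2\mathbf 1_{j=2}+t\beta_j\quad(1\le j\le d).
\]
\end{lem}

\begin{proof}
Gauss--Hermite quadrature provides a probability measure on $d+1$ points, with positive weights, whose first $d$ moments are those of the standard Gaussian law. Choose $L\ge1$ bounding these points. The Vandermonde matrix is invertible, so the weights are continuous functions of the moments of order at most $d$, and hence of the first $d$ cumulants. Every vector close enough to $(0,1,0,\dots,0)$ is therefore the cumulant vector of a law on the same points. Since $ta^{-j}\le\tau$ for $j\le d$, for small $\tau$ there is $\xi$ with $|\xi|\le L$ and $\kappa_j(\xi)=\mathbf 1_{j=2}+t\beta_ja^{-j}$. Take $X=a\xi$.
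\end{proof}

Let $C_1,\dots,C_{p-1}$ and $\eta$ be given. Obtain $\eta^{(N)}$ from $\eta$ by moving the mass of $(-1/N,1/N)$ to the point $1/N$. Then $\eta^{(N)}\to\eta$ weakly, and $\nu_N=h^{-p}\eta^{(N)}$ is a finite measure on $\R\setminus\{0\}$. We build the $N$th row from two independent groups.

The first group consists of $n\ge\nu_N(\R)$ i.i.d.\ variables whose law is $\nu_N/n$ outside $0$, the remaining mass being at $0$. It contributes exactly $\eta^{(N)}$ to $\eta_N$, and at most $n(\nu_N(\R)/n)^p$ to $\Delta_N$. Choose $n$ so that this is at most $1/N$. For $3\le j<p$, let $\beta_j$ be $C_j$ minus the sum of the $c_j$ over this group, and let $\beta_1=\beta_2=0$.

The second group consists of $n'$ independent copies of the variable of Lemma \ref{block}, with $d=p-1$, $t=1/n'$ and $a=(\tau n')^{-1/d}$. For large $n'$ we have $La\le1$, so that $c_j=\kappa_j$ for these variables. Over the whole row, then, $\sum_kc_j(X_{N,k})=C_j$ for $3\le j<p$. The second group contributes at most $n'(La)^p=L^pa/\tau$ to each of $W_N$ and $\Delta_N$, and its variance is $n'a^2$. Choose $n'$ so large that $L^pa/\tau\le1/N$ and $n'a^2\ge C_2$.

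Now \eqref{smallarray} holds and $\eta_N\to\eta$ weakly. Take $m_N=\sum_kc_1(X_{N,k})-C_1$ and $v_N=\sum_kc_2(X_{N,k})-C_2\ge0$. Formula \eqref{approx} gives the limit \eqref{LK}. \qed

\subsection{Proof of Theorem \ref{sharp}}
In part (1) we may take $p\ge4$ even. Theorem \ref{three} applies, and its condition on $s$ holds for every real $s$. So \eqref{product} is entire, and any other limiting function differs from it by a factor $e^{\alpha z+\beta z^2}$.

For part (2) we build the series in blocks. Each block adds a prescribed polynomial to $\log\Phi_N$, and does so gradually.

\begin{lem}\label{step}
Assume $\sum_kr_k^p=\infty$ for all $p>0$. Let $Q$ be a real polynomial with $Q(0)=0$, and let $A\ge1$, $\varepsilon>0$ and an integer $n\ge0$ be given. There exist $n'>n$ and, for $n<k\le n'$, numbers $a_k,t_k\ge0$ and variables $X_k$ with the following properties. One has $\sum_kt_k=1$ and $|X_k|\le r_k$, the characteristic function $\varphi_k$ of $X_k$ has no real zero, and
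\begin{equation}\label{stepbound}
\sum_{n<k\le n'}\ \sup_{|u|\le A}\big|\ell_k(u)-t_kQ(\i u)\big|\le\varepsilon,
\end{equation}
where $\ell_k(u)=\log\varphi_k(u)+a_k^2u^2/2$ is the continuous determination vanishing at $0$.
\end{lem}

\begin{proof}
Write $Q(z)=\sum_{j=1}^d\beta_jz^j/j!$ with $d\ge3$, and take $L,\tau$ from Lemma \ref{block}. For $0<a\le1$ put $a_k=\min(r_k/L,a)$; then $\sum_ka_k^d=\infty$. Let $n'$ be the first index for which $\Sigma=\sum_{n<k\le n'}a_k^d$ is at least $1/\tau$. Then $\Sigma\le1+1/\tau$. Put $t_k=a_k^d/\Sigma\le\tau a_k^d$, and let $X_k$ be given by Lemma \ref{block} for $(a_k,t_k)$.

We have $|X_k|\le La_k\le r_k\le1$. With $p=d+1$, therefore, $K_{X_k}(\i u)=-a_k^2u^2/2+t_kQ(\i u)$. For small $a$, estimate \eqref{rough} shows that $|\varphi_k-1|\le1/2$ on $[-A,A]$, and bounds the left side of \eqref{stepbound} by
\[
C\sum_k(La_k)^{d+1}\le CL^{d+1}a\,(1+1/\tau).
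\]
Choose $a$ so that this is at most $\varepsilon/2$.

It remains to remove the real zeros of each $\varphi_k$. We do so by a change of law that is arbitrarily small in total variation, which preserves \eqref{stepbound}. If the law is symmetric, first mix in a small mass at $r_k$. The imaginary part of $\varphi_k$ is then real analytic and not identically zero, so it has at most countably many real zeros. Hence, for all but countably many $s>0$, the characteristic function $(\varphi_k+s)/(1+s)$ has no real zero. Take such an $s$ small enough.
\end{proof}

Let $F\in\mathcal S$. On the open symmetric set $\{F\ne0\}$ choose a continuous odd determination $\omega$ of the argument of $F$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. For $m\ge1$ put
\[
\Psi_m=\log\max(|F|,1/m)+\i\,\omega\,\chi(m|F|),
\]
the last term being $0$ where $F=0$. This function is continuous, Hermitian and zero at the origin. For $0\le s\le1$, the exponential of $(1-s)\Psi_m+s\Psi_{m+1}$ equals $F$ where $|F|\ge1/m$, and has modulus at most $1/m$ elsewhere. Thus
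\begin{equation}\label{path}
\big|\exp\big((1-s)\Psi_m+s\Psi_{m+1}\big)-F\big|\le2/m\quad\text{on }\R.
\end{equation}

We construct indices $0=N_0<N_1<\cdots$ and independent variables $X_k$ by induction, writing $\Lambda_N=\sum_{k\le N}\ell_k$. Suppose that the construction has reached $N_{m-1}$. The function $\Psi_m-\Lambda_{N_{m-1}}$ is continuous on $\R$ and vanishes at $0$; its real part is even and its imaginary part is odd. By Weierstrass' theorem it is within $1/m$ of $Q(\i u)$ on $[-m,m]$, for some real polynomial $Q$ with $Q(0)=0$. Apply Lemma \ref{step} with this $Q$, $A=m$, $\varepsilon=1/m$ and $n=N_{m-1}$, and set $N_m=n'$.

For $N_{m-1}\le N\le N_m$ and $s=\sum_{N_{m-1}<k\le N}t_k$, we obtain
\[
\big|\Lambda_N-(1-s)\Lambda_{N_{m-1}}-s\Psi_m\big|\le2/m\quad\text{on }[-m,m].
\]
In particular $|\Lambda_{N_m}-\Psi_m|\le2/m$ there. Hence, for $N_m\le N\le N_{m+1}$, the function $\Lambda_N$ is within $4/m$ of a convex combination of $\Psi_m$ and $\Psi_{m+1}$ on $[-m,m]$. By \eqref{path}, $e^{\Lambda_N}\to F$ locally uniformly. This is mod-Gaussian convergence, with $m_N=0$ and $v_N=\sum_{k\le N}a_k^2$.

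Finally, choose an $F$ that has a zero. No $\varphi_k$ vanishes on $\R$. If (iii) held for some even $p\ge4$, then \eqref{product}, and with it every limiting function, would have no zero on the imaginary axis. So (iii) fails for all such $p$. \qed

\section{Sums of sample means and generalized gamma convolutions}

\subsection{Proof of Theorem \ref{means}}
List the variables $y_i^{(n)}/n$ row after row. Then $T_N$ is the partial sum of index $k_N=N(N+1)/2$ of a weighted series whose weights tend to $0$. We shall use the equivalence
\begin{equation}\label{second}
\sum_nn\,\PP(|Y|>n)<\infty\iff\E[Y^2]<\infty.
\end{equation}

\subsubsection{Necessity of the second moment}
Suppose that $\E[Y^2]=\infty$. If $(T_N)$ converged mod-Gaussian, Lemma \ref{heavy} with $p=4$ would give $\sum_nn\,w_4(Y/n)<\infty$. This contradicts \eqref{basic} and \eqref{second}, and proves the necessity in (1).

For (4), suppose that $Y\ge0$ and $\E[Y^2]=\infty$. The functional
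\[
\mathcal Lf=f(0)-3f(-\lambda)+3f(-2\lambda)-f(-3\lambda)
\]
annihilates quadratic polynomials. For $x\ge0$ it sends $z\mapsto e^{zx}$ to $(1-e^{-\lambda x})^3$, which is at least $c\,h(x)^3$ with $c=(1-e^{-\lambda})^3$. By \eqref{fine} and Lemma \ref{heavy}(1), both with $p=3$,
\[
\mathcal L\big(z\mapsto\log\E[e^{zY/n}]\big)\ge(c-o(1))\,w_3(Y/n)\qquad(n\to\infty).
\]
Multiply by $n$ and sum over $n\le N$. By \eqref{basic} and \eqref{second}, $\mathcal L(\log\Phi_N)\to+\infty$, whatever the parameters. So $\Phi_N$ cannot have finite nonzero limits at all three points.

\subsubsection{Convergence under a finite variance}
We may assume $\E[Y]=0$. For $y>0$,
\[
\sum_{n<y}1\le y,\qquad\sum_{n<y}n\le y^2,\qquad\sum_{n\ge y}n^{-2}\le2/y.
\]
It follows that $\sum_nn\,w_3(Y/n)\le3\sigma^2$. Since $w_4\le w_3$ and $|c_3|\le8w_3$, condition (iii) of Theorem \ref{three} holds with $p=4$, and hence so does \eqref{small}.

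Next we simplify the parameters. Since $\E[Y]=0$,
\[
\sum_nn\,|c_1(Y/n)|\le\sum_n\E\big[|Y|;|Y|>n\big]\le\sigma^2.
\]
Moreover,
\[
n\,c_2(Y/n)-\sigma_n^2/n=n\,\PP(|Y|>n)-n\,c_1(Y/n)^2,
\]
and both terms on the right are summable. The parameters of Theorem \ref{three} thus differ from $(0,V_N)$ by convergent sequences.

Let $s\in\mathcal D$ be real. For $n\ge2$ we have $e^{sy/n}\le1+e^{sy/2}$. Also $y^2e^{sy/2}\le y^2+C_se^{sy}$ on $\R$, for some constant $C_s$. Therefore
\[
\sum_nn\,\E\big[e^{sY/n};|Y|>n\big]\le\E[e^{sY}]+\E\big[Y^2(1+e^{sY/2})\big]<\infty.
\]
Theorem \ref{three} now gives locally uniform convergence on the strip between $\Re z=0$ and $\Re z=s$, with a positive limit at its real points. Any compact subset of $\mathcal D$ lies in the union of two such strips. This proves (2) and completes (1).

\subsubsection{The normalization by a power of $N$}
Let $H_N=\sum_{n\le N}1/n=\log N+\gamma+o(1)$. The difference
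\[
\sigma^2H_N-V_N=\sum_{n\le N}\frac1n\,\E\big[\bar Y^2;|\bar Y|>n\big]
\]
increases to $\E\big[\bar Y^2\sum_{n<|\bar Y|}1/n\big]$. This is finite if and only if $\E[Y^2\log^+|Y|]<\infty$. The limit in \eqref{meanslimit} is nonzero at the real points of $\mathcal D$ and at small imaginary points. Multiplying the sequence in \eqref{meanslimit} by $\exp((V_N-\sigma^2\log N)z^2/2)$ gives all the assertions of (3). \qed

\subsection{Generalized gamma convolutions}\label{secGGC}
A GGC variable with Thorin measure $\mu$ on $(0,\infty)$ is a nonnegative infinitely divisible variable with L\'evy density $x^{-1}\int e^{-\xi x}\mu(\d\xi)$. Its variance is $\sigma^2=\int\xi^{-2}\mu(\d\xi)$. By Theorem \ref{means}, some Gaussian normalization gives finite nonzero limits on the negative half-line exactly when this integral is finite, and then \eqref{meanslimit} holds on the whole half-plane $\Re z\le0$. For the normalization \eqref{NYlimit}, the answer in terms of $\mu$ is as follows.

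\begin{prop}\label{GGC}
Let $Y$ be a GGC variable with $\sigma^2<\infty$, and put $\Sigma_\mu(y)=\int(2\sinh(\xi y/2))^{-2}\mu(\d\xi)$. For $\lambda>0$, the limit \eqref{NYlimit} is
\begin{equation}\label{H}
\mathcal H(\lambda)=\exp\Big\{\frac{\gamma\sigma^2\lambda^2}2+\int_0^\infty\frac{\d y}y\,\Sigma_\mu(y)\Big(e^{-\lambda y}-1+\lambda y-\frac{\lambda^2y^2}2\Big)\Big\},
\end{equation}
where the integral lies in $[-\infty,0]$. The limit is nonzero if and only if
\begin{equation}\label{thorinlog}
\int_{(0,1)}\xi^{-2}\log(1/\xi)\,\mu(\d\xi)<\infty.
\end{equation}
\end{prop}

\begin{proof}
Put $q(x)=\log(1+x)-x+x^2/2$, which is nonnegative for $x\ge0$. The L\'evy--Khintchine formula and Frullani's integral give $\log\E[e^{-\lambda\bar Y}]=\sigma^2\lambda^2/2-\int q(\lambda/\xi)\mu(\d\xi)$. By monotone convergence,
\[
\log\mathcal H(\lambda)=\frac{\gamma\sigma^2\lambda^2}2-\int\sum_{n=1}^\infty n\,q\Big(\frac\lambda{n\xi}\Big)\,\mu(\d\xi).
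\]
Formula \eqref{H} follows from Tonelli's theorem, the identity
\[
-q\Big(\frac\lambda{n\xi}\Big)=\int_0^\infty\frac{\d y}y\,e^{-n\xi y}\Big(e^{-\lambda y}-1+\lambda y-\frac{\lambda^2y^2}2\Big),
\]
and $\sum_nne^{-nt}=(2\sinh(t/2))^{-2}$.

On $(0,\infty)$, $q(x)$ lies between two positive multiples of $x^2\min(x,1)$. Hence $\sum_nn\,q(x/n)$ lies between two positive multiples of $x^2\log(1+x)$. Since $\sigma^2<\infty$, this gives the criterion \eqref{thorinlog}.
\end{proof}

\begin{rem}
Formula \eqref{H} is the one in \cite[Theorem 1.5]{NY}, except that the 2007 arXiv version has $1+\gamma$ in place of $\gamma$. The term called $R_N(\xi,\lambda)$ in the proof given there tends to $-\lambda^2/(2\xi^2)$ rather than to $0$. With the constant $\gamma$, the case where $\mu$ is a unit mass at $1$ agrees with \eqref{barnes} and with the exponential case of Proposition \ref{NYthm}.

Condition \eqref{thorinlog} does not follow from $\sigma^2<\infty$: take $\mu(\d\xi)=\xi(\log\xi)^{-2}\mathbf 1_{\xi<1/2}\,\d\xi$. For this GGC variable the limit \eqref{NYlimit} is $0$ for every $\lambda>0$, whereas the limit \eqref{meanslimit} at $z=-\lambda$ is positive.
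\end{rem}

\begin{thebibliography}{99}

\bibitem{barnes} E. W. Barnes, \emph{The theory of the G-function}, Quart. J. Pure Appl. Math. \textbf{31} (1900), 264--314.

\bibitem{CMNN} R. Chhaibi, P.-L. M\'eliot, J. Najnudel and A. Nikeghbali, \emph{Fisher--Hartwig asymptotics and critical moments for the circular beta ensemble}, arXiv:2611.02205.

\bibitem{DHR} M. Dal Borgo, E. Hovhannisyan and A. Rouault, \emph{Mod-Gaussian convergence for random determinants and random characteristic polynomials}, arXiv:1707.00449.

\bibitem{FMN} V. F\'eray, P.-L. M\'eliot and A. Nikeghbali, \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}, Springer, 2016.

\bibitem{FKK} N. Friedman, M. Katz and L. H. Koopmans, \emph{Convergence rates for the central limit theorem}, Proc. Nat. Acad. Sci. U.S.A. \textbf{56} (1966), 1062--1065.

\bibitem{GV} I. M. Gel'fand and N. Ya. Vilenkin, \emph{Generalized Functions}, Vol. 4, Academic Press, 1964.

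\bibitem{GK} B. V. Gnedenko and A. N. Kolmogorov, \emph{Limit Distributions for Sums of Independent Random Variables}, Addison-Wesley, 1954.

\bibitem{hall} P. Hall, \emph{Rates of Convergence in the Central Limit Theorem}, Pitman, 1982.

\bibitem{heyde} C. C. Heyde, \emph{On the influence of moments on the rate of convergence to the normal distribution}, Z. Wahrsch. Verw. Gebiete \textbf{8} (1967), 12--18.

\bibitem{JKN} J. Jacod, E. Kowalski and A. Nikeghbali, \emph{Mod-Gaussian convergence: new limit theorems in probability and number theory}, Forum Math. \textbf{23} (2011), 835--873. Numbering as in arXiv:0807.4739.

\bibitem{KS} J. P. Keating and N. C. Snaith, \emph{Random matrix theory and $\zeta(1/2+it)$}, Comm. Math. Phys. \textbf{214} (2000), 57--89.

\bibitem{KNN} E. Kowalski, J. Najnudel and A. Nikeghbali, \emph{A characterization of limiting functions arising in mod-* convergence}, Electron. Commun. Probab. \textbf{20} (2015), no. 79. Numbering as in arXiv:1304.2179.

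\bibitem{lukacs} E. Lukacs, \emph{Characteristic Functions}, 2nd ed., Griffin, 1970.

\bibitem{NY} A. Nikeghbali and M. Yor, \emph{The Barnes G function and its relations with sums and products of generalized Gamma convolution variables}, arXiv:0707.3187 (2007).

\bibitem{SF} N. V. Smorodina and M. M. Faddeev, \emph{L\'evy--Khinchin representation of a class of signed measures}, J. Math. Sci. (N.Y.) \textbf{159} (2009), 363--375.

\end{thebibliography}

\end{document}
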